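\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\df}{\mathrm d}
\newcommand{\prt}{\partial}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Observed information and maximum likelihood for an SDE\\ driven by a heavy-tailed L\'evy process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact likelihood of a scalar parameter in the one-dimensional equation $\df X_t=a_\theta(X_t)\df t+\df Z_t$, observed with a fixed time step. The law of the L\'evy process $Z$ is known. It has enough small jumps, a smooth L\'evy density with two comparable tails of polynomial type, and a moment of some positive order. The drift is smooth and mean reverting, and both $a_\theta$ and $\prt_\theta a_\theta$ are of order $|x|^\beta$ at infinity.

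For $0<\beta<1$ we prove that the maximum likelihood estimator, studentized by the second derivative of the log-likelihood, is asymptotically standard normal. Neither ergodicity, regular variation nor finite Fisher information is assumed. The model is locally asymptotically normal at rate $\sqrt n$ if and only if $Z$ has a moment of order $1+\beta$. When the drift and the tails are asymptotically powers, we find the rate and the limit experiment for every tail index $\alpha>0$. For $|\alpha-1|<\beta$ the process is ergodic, yet the limiting information is a stable random variable. Sublinear growth is essential: for $\beta=1$ and $\alpha<2$, no regular studentized estimator of the optimal rate is asymptotically normal.
\end{abstract}

\section*{Introduction}

Throughout, $Z$ is a real L\'evy process with L\'evy measure $\mu$. Its linear and Gaussian parts are arbitrary. We impose the following conditions.
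\begin{itemize}
\item[\textbf{L.} (i)] $\int_{|u|\ge1}|u|^\kappa\mu(\df u)<\infty$ for some $\kappa\in(0,1]$;
\item[(ii)] $\mu$ has a positive density $\sigma\in C^3(\R\setminus\{0\})$, and $\sigma(v)\le C_0\sigma(u)$ whenever $|v|\ge|u|\ge1$;
\item[(iii)] $|\sigma^{(j)}(u)|\le C_0|u|^{-j}\sigma(u)$ for $u\ne0$ and $j=1,2,3$;
\item[(iv)] $\mu(|u|\ge\eps)/\log(1/\eps)\to\infty$ as $\eps\to0$.
\end{itemize}
Every non-Gaussian stable process with jumps of both signs satisfies \textbf{L}. So does the density $\sigma(u)=u^{-2}(1+|u|)^{1-\alpha}$ for any $\alpha>0$.

We observe the values $X_1,\dots,X_n$ of the solution to
\begin{equation}\label{sde}
\df X_t=a_\theta(X_t)\df t+\df Z_t,
\end{equation}
where $X_0$ is a fixed number and $\theta$ lies in a compact interval $\Theta$. Any other fixed step $h$ reduces to the unit step by passing to $ha_\theta$ and $Z_{ht}$. Write $\jb x=1+|x|$. The drift $a\in C^\infty(\Theta\times\R)$ satisfies, for some $\beta\in(0,1]$,
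\begin{itemize}
\item[\textbf{A.} (i)] $|\prt_\theta^i\prt_x^ja_\theta(x)|\le C_{ij}\jb x^{\beta-j}$ for all $i,j\ge0$;
\item[(ii)] there are $c,x_0>0$ such that $\prt_xa_\theta(x)\le-c|x|^{\beta-1}$ and $|\prt_\theta a_\theta(x)|\ge c|x|^\beta$ for $|x|\ge x_0$ and $\theta\in\Theta$.
\end{itemize}
An example, with $\Theta\subset(0,\infty)$, is $-\theta x(1+x^2)^{(\beta-1)/2}$ plus any smooth function of $(\theta,x)$ with compact support.

The likelihood theory of \eqref{sde} at a fixed step was developed by Ivanenko and Kulik. They proved regularity of the experiment in \cite{IK1}, and Ivanenko \cite{Iv} gave a representation of the second derivative of the log-likelihood. Both papers need a moment of $Z$ of order greater than two. Local asymptotic normality (LAN) was deduced in \cite{IK2} for linearly dissipative drifts and a moment of order greater than four. These works require $\mu$ to be smooth only near the origin. They cover exponentially tempered noise, which \textbf{L}(iii) excludes, but no stable noise.

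For noise of infinite variance the linear case is well understood, since the observations then form an autoregression. Davis, Knight and Liu \cite{DKL} and Andrews, Calder and Davis \cite{ACD} obtained the rate $n^{1/\alpha}$ and Poisson-type limits for M-estimators and for the maximum likelihood estimator (MLE). Knight \cite{Kn} found mixed normal limits at a unit root. The work we know on nonlinear equations with stable-like noise, such as \cite{CG,KM}, concerns a vanishing time step, where small jumps govern the rate. General results on studentization by the observed information, such as \cite{Sw}, assume that it converges under a deterministic normalization.

Our aim is to find what replaces LAN for a nonlinear drift when the moment assumption is dropped. The mechanism is the following. After a jump of size $u$, the process needs about $|u|^{1-\beta}$ steps to come back, and each of them carries information of order $|u|^{2\beta}$. A few jumps may therefore supply most of the information in the sample. If $\beta<1$, however, this information arrives in many small portions. The likelihood is then asymptotically Gaussian, on a random scale given by the second derivative studied in \cite{Iv}. If $\beta=1$, single observations matter and this fails.

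\section{Main results}

Let $\P^\theta$ denote the law of $X$. A subscript $x$ indicates the initial value. The positive constants $c,C$ may change from line to line, and $\asymp$ means that the ratio of the two sides lies between two such constants. Let $\Phi_t^\theta$ be the flow of $\dot x=a_\theta(x)$, and put
\[
\Phi^\theta=\Phi_1^\theta,\qquad w(x)=\jb x^\beta,\qquad \rho(u)=\sigma(1+|u|).
\]
The first theorem provides the derivatives of the log-likelihood with no moment assumption. For stable-like noise, density bounds centred at the flow are known; see \cite{MZ}.

\begin{thm}\label{t1}
Assume \textbf{L}(ii)--(iv) and \textbf{A}(i). The transition density over a unit time has the form $p^\theta(x,y)=q^\theta(\Phi^\theta(x),y)$, where $q^\theta(z,y)$ is $C^3$ in $(\theta,z,y)$,
\begin{equation}\label{two}
q^\theta(z,y)\asymp\rho(y-z),
\end{equation}
and all derivatives of $\log q$ of orders $1,2,3$ are bounded. In particular,
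\begin{equation}\label{der}
|\prt_\theta^j\log p^\theta(x,y)|\le Cw(x)^j,\qquad j=1,2,3.
\end{equation}
\end{thm}

Let $\ell_n(\theta)=\sum_{k=1}^n\log p^\theta(X_{k-1},X_k)$, and let $\hat\theta_n$ be any measurable global maximizer of $\ell_n$ on $\Theta$. The observed information is
\[
J_n=\max\{-\ell_n''(\hat\theta_n),0\}.
\]
From now on the true value $\theta$ is an interior point of $\Theta$, and $N$ is a standard normal variable.

\begin{thm}\label{t2}
Assume \textbf{L} and \textbf{A} with $0<\beta<1$. Then, under $\P^\theta$,
\[
\Delta_n:=\sqrt{J_n}\,(\hat\theta_n-\theta)\Rightarrow N,\qquad
2\big(\ell_n(\hat\theta_n)-\ell_n(\theta)\big)\Rightarrow N^2 .
\]
Suppose in addition that $J_n/r_n^2\Rightarrow J$ for some numbers $r_n>0$ and a random variable $J\in(0,\infty)$. Then $(\Delta_n,J_n/r_n^2)\Rightarrow(N,J)$ with $N$ independent of $J$, and for every $v\in\R$
\begin{equation}\label{lamn}
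\ell_n(\theta+v/r_n)-\ell_n(\theta)=v\frac{\sqrt{J_n}}{r_n}\Delta_n-\frac{v^2}2\frac{J_n}{r_n^2}+o_\P(1).
\end{equation}
\end{thm}

\begin{rem}
The last assertion is local asymptotic mixed normality (LAMN) with rate $r_n$ and information $J$. It is LAN if $J$ is constant. It gives $r_n(\hat\theta_n-\theta)\Rightarrow N/\sqrt J$, so the MLE is efficient in the sense of the convolution theorem for LAMN families \cite{Je}. The first assertion needs no rate: the intervals $\hat\theta_n\pm z/\sqrt{J_n}$ have their nominal asymptotic level for every noise satisfying \textbf{L}.
\end{rem}

To compute rates we assume exact asymptotics, at the true value $\theta$ only.
\begin{itemize}
\item[\textbf{R.}] For some $\alpha,c_+,c_-,A>0$ and $B\ne0$, as $u,x\to\pm\infty$,
\[
\sigma(u)\sim c_\pm|u|^{-1-\alpha},\qquad a_\theta(x)\sim\mp A|x|^\beta,\qquad \prt_\theta a_\theta(x)\sim\mp B|x|^\beta .
\]
\end{itemize}
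Let $\mu_\alpha$ be the measure with density $c_\pm|u|^{-1-\alpha}$ on the two half-lines. Define the innovations
\[
\xi_k=Z_k-Z_{k-1}\quad(\beta<1),\qquad \xi_k=\int_{k-1}^ke^{-A(k-s)}\df Z_s\quad(\beta=1).
\]
Theorem \ref{t1}, applied to the drifts $0$ and $-Ax$, shows that $\xi_1$ has a density $f\asymp\rho$ and that $\varphi=-f'/f$ is bounded together with two derivatives. Put $I_f=\E\varphi(\xi_1)^2\in(0,\infty)$.

\begin{thm}\label{t3}
Assume \textbf{L} and \textbf{A} with $0<\beta<1$.

\textup{I.} The model is LAN with rate $\sqrt n$ if and only if $\int_{|u|\ge1}|u|^{1+\beta}\mu(\df u)<\infty$.

\textup{II.} Assume also \textbf{R}. If $\alpha>1-\beta$, the chain $(X_k)$ has a unique invariant probability. If $\alpha\le1+\beta$, then $J_n/r_n^2\Rightarrow J$, and hence LAMN holds, with
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c}
 & r_n & J\\\hline
\alpha=1+\beta & \sqrt{n\log n} & \dfrac{I_fB^2(c_++c_-)}{A(1+\beta)^2}\\
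1-\beta<\alpha<1+\beta & n^{(1+\beta)/(2\alpha)} & \dfrac{I_fB^2}{A(1+\beta)}\displaystyle\sum_j|u_j|^{1+\beta}\\
\alpha\le1-\beta & n^{1/2+\beta/\alpha} & I_fB^2\displaystyle\int_0^1|Y_t|^{2\beta}\df t
\end{array}
\]
Here $\{u_j\}$ is a Poisson point process with intensity $\mu_\alpha$, so in the second line $J$ is positive stable of index $\alpha/(1+\beta)$. In the third line $Y$ is the unique solution to
\[
Y_t=S_t-A\,1_{\{\alpha=1-\beta\}}\int_0^t\sgn(Y_s)|Y_s|^\beta\df s,
\]
where $S$ is the L\'evy process with L\'evy measure $\mu_\alpha$ which equals the sum of its jumps.
\end{thm}

The last theorem shows that Theorem \ref{t2} does not extend to $\beta=1$. Its limit process is the one found for autoregressions in \cite{DKL,ACD}. For $\alpha<2$, let $\{u_j\}$ now be a Poisson point process with intensity $(\alpha A)^{-1}(1-e^{-\alpha A})\mu_\alpha$, numbered by decreasing modulus. Let $\xi_{ji}$ be independent of it and of each other, with density $f$. Put
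\[
\Lambda(v)=\sum_{j\ge1}G_j(vu_j),\qquad G_j(s)=\sum_{i\ge1}\log\frac{f(\xi_{ji}+sBe^{-Ai})}{f(\xi_{ji})}.
\]

\begin{thm}\label{t4}
Assume \textbf{L}, \textbf{A} and \textbf{R} with $\beta=1$ and $\alpha<2$. Put $r_n=n^{1/\alpha}$.

\textup{I.} Almost surely, $\Lambda$ is $C^2$ and has a unique maximizer $\hat v$. For every sequence $\theta_n\to\theta$, under $\P^{\theta_n}$, the process $\ell_n(\theta_n+v/r_n)-\ell_n(\theta_n)$ converges in law to $\Lambda(v)$ in $C^2_{\rm loc}(\R)$, and
\[
\big(r_n(\hat\theta_n-\theta_n),J_n/r_n^2\big)\Rightarrow\big(\hat v,-\Lambda''(\hat v)\big).
\]

\textup{II.} Let $T_n$ and $V_n\ge0$ be statistics which are regular in the following sense: under $\P^{\theta_n}$ with $\theta_n=\theta+v/r_n$, the pair $(r_n(T_n-\theta_n),V_n/r_n^2)$ has a limit law that does not depend on $v$. Then the limit law of $\sqrt{V_n}(T_n-\theta)$ under $\P^\theta$ is not standard normal. This applies in particular to $(\hat\theta_n,J_n)$.
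\end{thm}

\section{Proof of Theorem \ref{t1}}

By \textbf{L}(ii) and (iii), the function $\rho$ is integrable, $\sigma\asymp\rho$ on $\{|u|\ge1\}$, and $\rho(u)\asymp\rho(v)$ when $\jb u\asymp\jb v$. Moreover,
\begin{equation}\label{rho}
\rho(u+v)\le\jb v^{C_0}\rho(u),\qquad\rho(u)\ge c\jb u^{-C_0},\qquad\rho*\rho\le C\rho .
\end{equation}
For the last bound, note that one of $|v|$ and $|u-v|$ is at least $|u|/2$.

Let $\omega$ be a c\`adl\`ag function on $[0,1]$ with $\omega_0=0$, and put $\Gamma=1+\sup|\omega|$. For $s,t\in[0,1]$, in either order, let $F^\theta_{s,t}(x)$ be the solution to
\[
x_t=x+\int_s^ta_\theta(x_r)\df r+\omega_t-\omega_s .
\]
Then $F_{t,s}^\theta$ is the inverse of $F^\theta_{s,t}$. Put $\Upsilon^\theta=F_{0,1}^\theta\circ(\Phi^\theta)^{-1}$. We say that a function $G(\theta,x)$, which may depend on $\omega,s,t$, has \emph{order} $m$ if
\[
|\prt_\theta^i\prt_x^jG|\le C\Gamma^M\jb x^{m-j}\qquad\text{for all }i,j\ge0,
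\]
where $C$ and $M$ may depend on $i,j$ but not on $\omega,s,t$.

\begin{lem}\label{l1}
We have $\prt_xF_{s,t}^\theta\asymp1$ and $|\prt_x^jF_{s,t}^\theta|\le C_j$ for $j\ge1$, uniformly in $\omega$. The functions $F^\theta_{s,t}(x)$, $\Phi^\theta(x)-x$ and $\Upsilon^\theta(x)-x$ have orders $1$, $\beta$ and $0$ respectively.
\end{lem}

\begin{proof}
The first assertion follows from $\prt_xF_{s,t}=\exp\int_s^t\prt_xa_\theta(x_r)\df r$, since $\prt_x^ja$ is bounded for $j\ge1$. Gronwall's lemma, applied in both time directions, gives
\begin{equation}\label{comp}
(C\Gamma)^{-1}\jb x\le\jb{x_t}\le C\Gamma\jb x.
\end{equation}
Apply $\prt_\theta^i\prt_x^j$ to the equation for $x_t$ and multiply by $\jb x^{j}$. This gives a linear equation with the bounded coefficient $\prt_xa_\theta(x_r)$. Each source term is the product of a derivative $\prt_\theta^k\prt_x^la_\theta(x_r)=O(\Gamma^M\jb x^{1-l})$ and $l$ weighted derivatives of $x_r$ of lower order. By induction each of the latter is $O(\Gamma^M\jb x)$. Hence $F_{s,t}$ has order $1$.

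By \eqref{comp} and the chain rule, substituting $F_{s,t}$ into a function preserves its order. Thus $\Phi^\theta(x)-x=\int_0^1a_\theta(\Phi^\theta_r(x))\df r$ has order $\beta$. Finally, replace $\omega$ by $\tau\omega$ with $\tau\in[0,1]$. The derivative of $F_{0,1}$ in $\tau$ is
\[
\omega_1+\int_0^1\exp\Big(\int_s^1\prt_xa_\theta(x_r)\df r\Big)\prt_xa_\theta(x_s)\,\omega_s\,\df s,
\]
which has order $0$. So $F_{0,1}^\theta-\Phi^\theta$ has order $0$, and it remains to substitute $(\Phi^\theta)^{-1}$.
\end{proof}

Fix a smooth function $\chi:\R\to[0,1]$ which vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Write $Z=Z^0+Z^1$ with independent summands, where $Z^1$ is compound Poisson with L\'evy density $\sigma_1=\chi\sigma$. Take $\omega=Z^0$. The jumps of $Z^0$ are bounded, so $\Gamma$ has all moments.

\begin{lem}\label{l2}
The variable $\Upsilon^\theta(z)$ has a density $q_0^\theta(z,y)$ which is smooth in $(\theta,z,y)$. This density and each of its derivatives are $O(\jb{y-z}^{-m})$ for every $m$.
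\end{lem}

\begin{proof}
Put $\psi(\theta,z,\lambda)=\E\exp\{i\lambda(\Upsilon^\theta(z)-z)\}$. For large $|\lambda|$ let $\eps=|\lambda|^{-1/6}$, and split off from $Z^0$ an independent compound Poisson process with L\'evy density $\sigma(u)\chi(u/\eps)(1-\chi(u))$. Let $s_\eps$ be the probability density of its jumps. Since $\mu(|u|\ge\eps)\le C\eps^{-2}$, condition \textbf{L}(iii) gives $\|s_\eps'\|_{L^1}\le C\eps^{-3}$. By \textbf{L}(iv), this process has at least $m$ jumps in $[0,1]$ except with probability $O(|\lambda|^{-m})$.

Condition on everything but the sizes of the first $m$ of these jumps. The law of $\Upsilon^\theta(z)$ then arises from a point mass by alternately applying a flow map and convolving with $s_\eps$. By the first assertion of Lemma \ref{l1}, the flow maps act boundedly on densities in the Sobolev space $W^{k,1}$, uniformly in the noise. Each convolution gains one derivative at the cost of a factor $C\eps^{-3}$. The conditional density therefore has $W^{m,1}$-norm at most $C\eps^{-3m}$. Hence $|\psi|\le C_m\jb\lambda^{-m/2}$ for every $m$.

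By Lemma \ref{l1}, the derivatives of $\psi$ of order $k$ in $(\theta,z,\lambda)$ are $O(\jb\lambda^k)$. The interpolation inequality $\|\psi\|_{C^k}^2\le C\|\psi\|_{C^0}\|\psi\|_{C^{2k}}$, on boxes of fixed size, now shows that all derivatives of $\psi$ decay faster than any power of $\lambda$, uniformly in $(\theta,z)$. Fourier inversion finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $X_0=x$ and $z=\Phi^\theta(x)$. Given $Z^0$, the process $F^\theta_{t,1}(X_t)$ starts at $\Upsilon^\theta(z)$, ends at $X_1$, and is constant between the jumps of $Z^1$. At time $t$ it jumps from $y$ to $y'$ with intensity
\[
k_t(y,y')=\sigma_1\big(F_{1,t}^\theta(y')-F_{1,t}^\theta(y)\big)\,\prt_xF^\theta_{1,t}(y').
\]
With $m_1=\int\sigma_1$, and with products denoting composition of kernels, we obtain
\begin{equation}\label{series}
e^{m_1}q^\theta(z,y)=q_0^\theta(z,y)+\sum_{m\ge1}\E\int_{0<t_1<\dots<t_m<1}(k_{t_1}\cdots k_{t_m})(\Upsilon^\theta(z),y)\,\df t_1\cdots\df t_m .
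\end{equation}

Let $u$ denote the argument of $\sigma_1$ in $k_t$. By Lemma \ref{l1}, $|u|\asymp|y'-y|$, and every derivative of $u$ in $(\theta,y,y')$ is $O(\Gamma^M\jb u)$. For derivatives in $\theta$ alone, this holds because $\prt_\theta^iF_{1,t}$ is Lipschitz. Also $|\sigma_1^{(j)}(u)|\le C\jb u^{-j}\rho(u)$ for $j\le3$. The powers of $\jb u$ cancel, which is why no moments are needed. Thus $k_t\le C\rho(y'-y)$, and the derivatives of $k_t$ up to order three are at most $C\Gamma^M\rho(y'-y)$.

In a derivative of order at most three of $k_{t_1}\cdots k_{t_m}$, at most three factors are differentiated. By \eqref{rho} and Lemma \ref{l1}, the $m$th term of \eqref{series} and these derivatives are therefore bounded by $C^m\rho(y-z)/m!$. The same estimates justify differentiation under the integrals. Together with Lemma \ref{l2}, this shows that $q$ is $C^3$ and that $q$ and its derivatives are $O(\rho(y-z))$.

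For the lower bound, note that $k_t(y,y')\ge c\rho(y'-y)$ when $|y'-y|\ge C$. In $(k_sk_t)(y,y')$, restrict the intermediate point to a unit interval at distance $C$ from $y$, on the side opposite to $y'$. This gives $(k_sk_t)(y,y')\ge c\rho(y'-y)$ for all $y,y'$. The term $m=2$ of \eqref{series} is thus at least $c\rho(y-z)\E\Gamma^{-M}$. This proves \eqref{two} and the bounds on $\log q$. Since $|\prt_\theta^j\Phi^\theta|\le Cw$ for $j=1,2,3$, the chain rule gives \eqref{der}.
\end{proof}

\section{Proof of Theorem \ref{t2}}

We omit $\theta$ from the notation when it is the true value. Let $(\F_k)$ be the filtration of $Z$, and put
\begin{gather*}
b=\prt_\theta a_\theta,\qquad g=\prt_\theta\log p^\theta,\qquad I(x)=\E_xg(x,X_1)^2,\qquad w_k=w(X_k),\\
W_n=\sum_{k=0}^{n-1}w_k^2,\qquad \I_n=\sum_{k=0}^{n-1}I(X_k),\qquad \zeta_k=X_k-\Phi(X_{k-1}),\qquad Z_k^*=\sup_{0\le t\le1}|Z_{k-1+t}-Z_{k-1}|.
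\end{gather*}
Theorem \ref{t1} allows us to differentiate $\int p^\theta(x,y)\df y=1$. So $\E_xg(x,X_1)=0$ and $\E_x\prt_\theta g(x,X_1)=-I(x)$. Gronwall's lemma and \textbf{L}(i) give
\begin{equation}\label{gr}
\sup_{0\le t\le1}|X_{k-1+t}-\Phi_t(X_{k-1})|\le CZ_k^*,\qquad\E(Z_k^*)^\kappa<\infty .
\end{equation}
By \eqref{two}, the conditional density of $\zeta_k$ is comparable to $\rho$. In particular,
\begin{equation}\label{reach}
\inf_x\P_x(|X_1|\ge u)\ge c\int_u^\infty\rho(v)\df v,\qquad u>0.
\end{equation}
Since $W_k$ is $\F_{k-1}$-measurable, $\max\{k\le n:W_k\le R\}$ is a stopping time. To estimate a sum on the event $\{W_n\le R\}$, we stop it at this time. We shall also use H\"older's inequality in the form
\begin{equation}\label{hol}
\sum_{k<m}w_k^{2-\eta}\le n\,(W_m/n)^{1-\eta/2},\qquad m\le n,\quad 0<\eta<2.
\end{equation}

The first lemma is a version of the Hellinger argument of \cite[Chapter I]{IH}. It holds for $\beta=1$ as well.

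\begin{lem}\label{l3}
There is $x_1\ge1$ such that, with
\[
H_n(\delta)=\sum_{k<n}1_{\{|X_k|\ge x_1\}}\min(1,\delta^2w_k^2),
\]
the following holds for all $n$, $\theta\in\Theta$, $r\ge1$ and $s>0$. Outside an event of probability $Ce^{-cs}$, the inequality $W_n\le r^2$ implies
\[
\ell_n(\theta+\delta)-\ell_n(\theta)\le-cH_n(\delta)+C\log(2+r|\delta|)+s\qquad\text{whenever }\theta+\delta\in\Theta.
\]
\end{lem}

\begin{proof}
We first show that, for large $|x|$,
\begin{equation}\label{sep}
\|p^{\theta+\delta}(x,\cdot)-p^\theta(x,\cdot)\|_{L^1}\ge c\min(1,|\delta|w(x)).
\end{equation}
Put $z=\Phi^\theta(x)$ and $z'=\Phi^{\theta+\delta}(x)$. The formula
\begin{equation}\label{dphi}
\prt_\theta\Phi^\theta(x)=\int_0^1\exp\Big(\int_t^1\prt_xa_\theta(\Phi^\theta_u(x))\df u\Big)(\prt_\theta a_\theta)(\Phi^\theta_t(x))\df t
\end{equation}
and \textbf{A} give $|z'-z|\asymp|\delta|w(x)$. If $|z'-z|$ exceeds a large constant, \eqref{sep} follows from \eqref{two}.

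Otherwise, solve \eqref{sde} with parameter $\theta$ and the same noise from $x$ and from $(\Phi^\theta)^{-1}(z')$. At time $1$ the difference of the solutions has a fixed sign and is of size $\asymp|z'-z|$. Testing against $\arctan(y-z)$ gives $\|q^\theta(z',\cdot)-q^\theta(z,\cdot)\|_{L^1}\ge c|\delta|w(x)$. On the other hand, $\|q^{\theta+\delta}(z',\cdot)-q^\theta(z',\cdot)\|_{L^1}\le C|\delta|$ by Theorem \ref{t1}. This proves \eqref{sep} for $|x|\ge x_1$, with $x_1$ large.

Let $L(\delta)=\exp\{\ell_n(\theta+\delta)-\ell_n(\theta)\}$. Two densities satisfy $\int\sqrt{pp'}\le1-\|p-p'\|_{L^1}^2/8$. Successive conditioning and \eqref{sep} therefore give
\[
\E L(\delta)^{1/2}e^{2c_1H_n(\delta)}\le1
\]
for some $c_1>0$. By a change of measure, stopping and \eqref{der},
\[
\E[L(\delta)\ell_n'(\theta+\delta)^2;W_n\le r^2]\le Cr^2.
\]
Consider an interval $U_j=\{\delta: j\le\pm r\delta\le j+1,\ \theta+\delta\in\Theta\}$, $j\ge0$. On it, $L^{3/4}$ is at most $L(\pm j/r)^{3/4}+\int_{U_j}L^{3/4}|\ell_n'|$. Write $L^{3/4}=L^{1/2}L^{1/4}$ and apply the Cauchy--Schwarz inequality. Since $H_n$ increases with $|\delta|$, we get
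\[
\E\Big[e^{c_1H_n(j/r)}\sup_{U_j}L^{3/4};\,W_n\le r^2\Big]\le C.
\]
Apply Markov's inequality at the level $(j+2)^2e^{3s/4}$ and sum over $j$. It remains to note that $H_n(\delta)\le4H_n(j/r)+1$ on $U_j$ when $W_n\le r^2$.
\end{proof}

In the rest of this section $\beta<1$. Put $d(x,y)=|x-y|(\jb x+\jb y)^{\beta-1}$. Integrating the bounds of \textbf{A} between $x$ and $y$, we obtain
\begin{gather}
|a(x)-a(y)|+|b(x)-b(y)|+|w(x)-w(y)|\le Cd(x,y),\qquad d(x,y)\le|x-y|^\beta,\label{d1}\\
\sgn(x-y)\,(a(x)-a(y))\le-cd(x,y)+C.\label{d2}
\end{gather}
It follows from \eqref{gr} and \eqref{d1} that
\begin{equation}\label{res}
|\zeta_k-\xi_k|\le C\min\big\{(Z_k^*)^\beta,\jb{X_{k-1}}^{\beta-1}Z_k^*\big\}.
\end{equation}

\begin{lem}\label{l4}
For some $\eta\in(0,1)$,
\[
\E_x|g(x,X_1)-b(x)\varphi(\xi_1)|^2\le Cw(x)^{2-\eta}.
\]
In particular, $I(x)\sim I_fb(x)^2$ as $|x|\to\infty$.
\end{lem}

\begin{proof}
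Put $z=\Phi(x)$, so that $\jb z\asymp\jb x$. We have $g=\prt_\theta\log q+\prt_\theta\Phi\cdot\prt_z\log q$. The first term is bounded, and $\prt_\theta\Phi(x)=b(x)+O(\jb x^{2\beta-1})$ by \eqref{dphi}. It suffices to show that the bounded variable $\prt_z\log q(z,z+\zeta_1)-\varphi(\xi_1)$ is polynomially small in $L^2$.

The function $Q(z,v)=q(z,z+v)-f(v)$ has bounded derivatives up to order two. By \eqref{res} and \eqref{gr}, its integral in $v$ against a $1$-Lipschitz function bounded by $1$ is $O(\jb z^{-\kappa(1-\beta)})$. Taking a tent function of height $t\le1$ gives $|Q|\le Ct+Ct^{-2}\jb z^{-\kappa(1-\beta)}$. Optimizing in $t$ and interpolating with the second derivatives, we get $|Q|+|\nabla Q|\le C\jb z^{-\eta_1}$ for some $\eta_1>0$.

Now $(\prt_zq)(z,z+v)=-f'(v)+\prt_zQ-\prt_vQ$. By \eqref{two}, \eqref{rho}, \eqref{gr} and \eqref{res}, the variable in question is at most
\[
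C\min\big\{1,\ \jb z^{-\eta_1}\jb{Z_1^*}^{C_0}+\jb z^{\beta-1}Z_1^*\big\}.
\]
The claim follows from $\E(Z_1^*)^\kappa<\infty$.
\end{proof}

Since $p>0$, an invariant probability $\pi$ of $(X_k)$, if there is one, is equivalent to Lebesgue measure, unique and ergodic. The law of $X_1$ is then absolutely continuous with respect to $\pi$. So the ergodic theorem holds from every initial point, and the sequence $(X_n)$ is tight. If there is no invariant probability, the expected fraction of time that this Feller chain spends in a compact set tends to zero \cite[Theorem 12.1.2]{MT}. Thus exactly one of the following holds:
\begin{itemize}
\item[(F)] $\pi$ exists and $\int w^2\df\pi<\infty$;
\item[(I)] $W_n/n\to\infty$ in probability.
\end{itemize}
In case (F) we have $\I_n/n\to\int I\df\pi\in(0,\infty)$. In case (I), any function which is $o(w^2)$ at infinity and locally bounded has partial sums $o_\P(W_n)$ along the chain. Hence
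\begin{equation}\label{In}
\I_n=(1+o_\P(1))\,I_f\sum_{k<n}b(X_k)^2\qquad\text{in case (I)}.
\end{equation}
In both cases, with probability tending to one,
\begin{equation}\label{eq}
\I_n\asymp W_n\asymp\sum_{k<n}1_{\{|X_k|\ge x_1\}}w_k^2 .
\end{equation}

The next lemma says that no single observation dominates. Put $X^*=\max_{k<n}|X_k|$ and $w^*=w(X^*)$.

\begin{lem}\label{l5}
There is $\gamma>0$ such that, with probability tending to one, $n^\gamma\le X^*\le n^C$ and $|X_k|\ge X^*/6$ for at least $n^\gamma$ indices $k<n$. In particular, $(w^*)^2\le Cn^{-\gamma}W_n$.
\end{lem}

\begin{proof}
All statements in this proof hold with probability tending to one. The upper bound on $X^*$ follows from $|\Phi(x)|\le|x|+C$ and \eqref{gr}. Put $u=n^{1/(2C_0)}$. By \eqref{reach} and \eqref{rho}, $|X_k|$ reaches $u$ before time $n/2$.

Let $m=\lceil n^\gamma\rceil$, with $\gamma$ small. Call a block of $m$ consecutive steps calm if $Z_k^*\le u^{1/2}$ throughout it. A block following a stopping time fails to be calm with probability at most $Cmu^{-\kappa/2}$, which is a negative power of $n$. Suppose that a calm block starts at $x$, and let $y=\max(|x|,u)$. While $|X_k|\le2y$, each step moves the chain by at most $C(y^\beta+y^{1/2})$. So for small $\gamma$ the chain stays within $y/2$ of $x$ during the block.

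Let $\tau_j$ be the first time when $|X_k|\ge2^ju$, for $0\le j\le C\log n$. The blocks following the times $\tau_j\wedge n$ and $n-m$ are all calm. Therefore $X^{**}=\max_{k\le n-m}|X_k|$ is at least $2X^*/3$. Choose $j$ with $2^ju\le X^{**}<2^{j+1}u$. Then $\tau_j\le n-m$, and $|X_k|\ge2^{j-1}u\ge X^*/6$ for $\tau_j\le k<\tau_j+m$.
\end{proof}

We come to the main step. In case (I) the martingale central limit theorem does not apply directly, because $\I_n$ need not be close to a deterministic sequence. We show that $\I_n$ is essentially determined by the large increments of the noise, whereas the score fluctuates with the remaining ones. The threshold between the two groups is random.

\begin{prop}\label{p1}
We have $\ell_n'(\theta)/\sqrt{\I_n}\Rightarrow N$. If $\I_n/r_n^2\Rightarrow J$, the convergence is joint and $N$ is independent of $J$.
\end{prop}

\begin{proof}
In case (F) this is the martingale central limit theorem. Its Lindeberg condition follows from \eqref{der} and the ergodic theorem. Assume (I).

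\emph{Step 1: removing the moderate increments.} Let $K\ge1$ be so large that $\P(Z_1^*\le K)\ge1/2$. Call step $k$ large if $Z_k^*>K$. Let $\mathcal G_K$ be generated by the set of large steps and by the increments of $Z$ within them. These $\sigma$-fields decrease as $K$ increases. Let $\bar X$ solve \eqref{sde} from $X_0$, with the noise switched off during all the other steps. It is adapted and $\mathcal G_K$-measurable. Put $D_k=|X_k-\bar X_k|$ and $d_k=d(X_k,\bar X_k)$.

During a large step both processes have the same noise, so $D_{k+1}\le D_k+C$ by \eqref{d2}. Since $d(\Phi_t(x),\Phi_t(y))\asymp d(x,y)$ for $t\le1$, inequality \eqref{d2} also gives
\[
|\Phi(x)-\Phi(y)|\le|x-y|-cd(x,y)+C,
\]
where we may take $c\le1$. Hence, by \eqref{gr}, $D_{k+1}\le(D_k-cd_k)+CK$ on a step which is not large. By \eqref{d1},
\[
(D_k-cd_k)^{1+\beta}\le D_k^{1+\beta}-cd_k^2,\qquad D_k^\beta\le w_k+w(\bar X_k)\le2w_k+Cd_k .
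\]
Consequently,
\[
\E[D_{k+1}^{1+\beta}\mid\F_k]-D_k^{1+\beta}\le-\tfrac c2d_k^2+CKD_k^\beta+CK^2\le-\tfrac c4d_k^2+CK^2w_k .
\]
As $D_0=0$, every stopping time $\tau\le n$ satisfies
\begin{equation}\label{energy}
\E\sum_{k<\tau}d_k^2\le CK^2\,\E\sum_{k<\tau}w_k .
\end{equation}
The gain is that $w_k$ appears here to the first power only.

\emph{Step 2: approximation at each scale.} Take $K=K_j=2^{j/8}$ with $j\ge j_0$, where $j_0$ is a large constant. Write $\bar X^j$, $d_k^j$ and $\mathcal G^j$ for the objects of Step 1. Define
\begin{gather*}
\varphi_k^j=1_{\{Z_k^*\le K_j\}}\big(\varphi(\xi_k)-\E[\varphi(\xi_1)\mid Z_1^*\le K_j]\big),\qquad
M^j=\sum_{k=1}^nb(\bar X^j_{k-1})\varphi_k^j,\\
R^j=(\ell_n'(\theta)-M^j)^2+\sum_{k<n}(d_k^j)^2+\sum_{k<n}w_k^21_{\{Z_{k+1}^*>K_j\}} .
\end{gather*}
The variables $\varphi_k^j$ are bounded and centred, and $\E|\varphi_k^j-\varphi(\xi_k)|^2\le CK_j^{-\kappa}$. By Lemma \ref{l4} and \eqref{d1}, $\ell_n'(\theta)-M^j$ is a martingale whose increments have conditional variances at most $C(w_k^{2-\eta}+K_j^{-\kappa}w_k^2+(d_k^j)^2)$. Stopping, \eqref{hol} and \eqref{energy} give, for some $\eta_2>0$,
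\[
\E[R^j;W_n\le2^jn]\le Cn\big(2^{j(1-\eta/2)}+2^{j(1-\kappa/8)}+2^{3j/4}\big)\le Cn2^{j(1-2\eta_2)}.
\]
Let $j_1$ be the least $j$ with $W_n\le2^jn$. By (I), $j_1\to\infty$ in probability. Markov's inequality and the summability of $2^{-\eta_2j}$ show that, with probability tending to one,
\begin{equation}\label{all}
R^j\le n2^{j(1-\eta_2)}\qquad\text{for all }j\ge j_1 .
\end{equation}

\emph{Step 3: choice of the scale.} We cannot condition on $j_1$, since it depends on all the noise. Instead we search from above. Put $W^j=\sum_{k<n}w(\bar X_k^j)^2$. Let $j_*$ be the largest $j\in[j_0,n]$ with $W^j\ge2^{j-2}n$, and let $j_*=j_0$ if there is none. Since the $\sigma$-fields decrease,
\begin{equation}\label{stop}
\{j_*=j\}\in\mathcal G^j.
\end{equation}
By \eqref{d1}, $|\sqrt{W^j}-\sqrt{W_n}|\le C\sqrt{R^j}$. With probability tending to one, $j_0\le j_1\le n$ by Lemma \ref{l5}, and $W^{j_1}\ge2^{j_1-2}n$ by \eqref{all}, because $W_n>2^{j_1-1}n$. Then $j_*\ge j_1$, so \eqref{all} applies to $j_*$ and gives $R^{j_*}\le4\cdot2^{-\eta_2j_1}W^{j_*}$. Therefore
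\begin{equation}\label{small}
W^{j_*}/W_n\to1,\qquad R^{j_*}/W_n\to0\qquad\text{in probability}.
\end{equation}

\emph{Step 4: conditional normality.} Given $\mathcal G^j$, the sum $M^j$ has independent centred terms, bounded by $C\bar w^j$, where $\bar w^j=\max_{k<n}w(\bar X_k^j)$. Its conditional variance is
\[
s_j^2=\operatorname{Var}\big(\varphi(\xi_1)\mid Z_1^*\le K_j\big)\sum_{k=1}^nb(\bar X_{k-1}^j)^21_{\{Z_k^*\le K_j\}}.
\]
By \eqref{In}, \eqref{eq} and \eqref{small}, $s_{j_*}^2/\I_n\to1$ in probability. Since $\bar w^j\le w^*+C\sqrt{R^j}$, Lemma \ref{l5} gives $\bar w^{j_*}/s_{j_*}\to0$. Using \eqref{stop}, apply the Berry--Esseen inequality conditionally on $\mathcal G^j$ on each event $\{j_*=j\}$, and sum over $j$. For every $t$ and every Borel set $U$ we get
\[
\big|\P(M^{j_*}\le ts_{j_*},\,s_{j_*}\in U)-\P(N\le t)\P(s_{j_*}\in U)\big|\le\E\min\{1,C\bar w^{j_*}/s_{j_*}\}.
\]
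The right side does not depend on $t$ or $U$ and tends to zero. By \eqref{small}, we may replace $M^{j_*}$ by $\ell_n'(\theta)$ and $s_{j_*}^2$ by $\I_n$ in the resulting weak limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We work on the events of Lemma \ref{l5} and \eqref{eq}. If $|\delta|w^*\le1$, then $H_n(\delta)\ge c\delta^2W_n$. Otherwise $H_n(\delta)\ge cn^\gamma$. Lemma \ref{l3}, with $r=n^C$ and $s=\log n$, shows that with probability tending to one
\begin{equation}\label{far}
\ell_n(\theta+\delta)-\ell_n(\theta)\le-c\min(\delta^2W_n,n^\gamma)+C\log n\qquad\text{for all }\delta .
\end{equation}
So $\hat\theta_n-\theta$ belongs to $\mathcal U_n=\{\delta:\delta^2W_n\le\log^2n\}$. As $W_n\ge n$, the MLE is then an interior point of $\Theta$.

The martingale $\ell_n''(\theta)+\I_n$ has predictable variation at most $C\sum_{k<n}w_k^4\le Cn^{-\gamma}W_n^2$. Stop it before this variation exceeds $Cn^{-\gamma}4^j$. Chebyshev's inequality shows that the event
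\[
2^{j-1}<W_n\le2^j,\qquad|\ell_n''(\theta)+\I_n|>n^{-\gamma/4}2^j
\]
has probability $O(n^{-\gamma/2})$ within the event of Lemma \ref{l5}. Only $O(\log n)$ values of $j$ occur, so $\ell_n''(\theta)+\I_n=o_\P(W_n)$. Next, $|\ell_n'''|\le Cw^*W_n$ by \eqref{der}, and $|\delta|w^*\le Cn^{-\gamma/2}\log n$ on $\mathcal U_n$. Hence
\begin{equation}\label{quad}
\sup_{\delta\in\mathcal U_n}|\ell_n''(\theta+\delta)/\I_n+1|\to0\qquad\text{in probability}.
\end{equation}
In particular $J_n/\I_n\to1$. Taylor's formula and $\ell_n'(\hat\theta_n)=0$ give
\[
\Delta_n=(1+o_\P(1))\,\ell_n'(\theta)/\sqrt{\I_n},\qquad2\big(\ell_n(\hat\theta_n)-\ell_n(\theta)\big)=(1+o_\P(1))\Delta_n^2 .
\]
The asserted limits follow from Proposition \ref{p1}. If $J_n/r_n^2\Rightarrow J$, then $v/r_n\in\mathcal U_n$ with probability tending to one, and \eqref{quad} gives \eqref{lamn}.
\end{proof}

\section{Proof of Theorem \ref{t3}}

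Let $V(x)=\jb x^\nu$ with $\nu>0$, and let $0<s\le\min(\nu,1)$. For every $\eps>0$,
\begin{equation}\label{V}
\big|V(z+u)-V(z)-|u|^\nu\big|\le\eps|u|^\nu+C_\eps\jb z^{\nu-s}|u|^s .
\end{equation}
Indeed, the first term on the right suffices when $|u|/\jb z$ exceeds a large constant, and the second suffices otherwise. Put $h=V-V\circ\Phi$. As $|x|\to\infty$,
\[
h(x)\sim\nu|x|^{\nu-1}|a(x)|\asymp|x|^{\nu-1+\beta}.
\]
Apply \eqref{V} with $z=\Phi(X_{k-1})$ and $u=\zeta_k$, and sum over $k$. This gives
\begin{equation}\label{tel}
\Big|V(X_n)-V(X_0)+\sum_{k<n}h(X_k)-\sum_{k=1}^n|\zeta_k|^\nu\Big|\le\eps\sum_{k=1}^n|\zeta_k|^\nu+C_\eps\sum_{k=1}^n\jb{X_{k-1}}^{\nu-s}|\zeta_k|^s .
\end{equation}
Write $\mathfrak m_s=\int_{|u|\ge1}|u|^s\mu(\df u)$. By \eqref{two}, $\E[|\zeta_k|^s\mid\F_{k-1}]$ is bounded if $\mathfrak m_s<\infty$, and is infinite otherwise.

\begin{proof}[Proof of statement I]
Suppose that $\mathfrak m_{1+\beta}<\infty$. Take $\nu=1+\beta$ and $s=1$ in \eqref{V}. We get $\E_xV(X_1)\le V(x)-cw(x)^2+C$, and hence $\E W_n\le Cn$. So (F) holds, $J_n/n\to\int I\df\pi$, and Theorem \ref{t2} gives LAN with rate $\sqrt n$.

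Conversely, in case (I) we have $\ell_n(\theta+n^{-1/2})-\ell_n(\theta)\to-\infty$ in probability. This follows from \eqref{quad} and Proposition \ref{p1} when $n^{-1/2}\in\mathcal U_n$, and from \eqref{far} otherwise. So LAN with rate $\sqrt n$ implies (F).

Assume (F), and consider the stationary chain. Suppose that $\mathfrak m_s<\infty$ for some $s\in(0,1-\beta]$, and put $\nu=s+2\beta$. Then $|h|\le Cw^2$ and $\jb x^{\nu-s}=w(x)^2$. Inequality \eqref{tel} with $\eps=1/2$ gives $\sum_{k\le n}|\zeta_k|^\nu=O_\P(n)$. By the ergodic theorem, $\mathfrak m_{s+2\beta}<\infty$. Starting from $s=\min(\kappa,1-\beta)$, we reach $s=1-\beta$ after finitely many repetitions, and then $\mathfrak m_{1+\beta}<\infty$.
\end{proof}

\begin{proof}[Proof of statement II]
Under \textbf{R}, $\P(|Z_1|>u)\sim\alpha^{-1}(c_++c_-)u^{-\alpha}$ and $\P(Z_1^*>u)=O(u^{-\alpha})$.

Let $\alpha>1-\beta$, and fix $s$ with $1-\beta<s<\min(\alpha,1)$. By subadditivity of $t^s$,
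\[
\E_x\jb{X_1}^s\le\jb x^s-c\jb x^{s-1+\beta}+C.
\]
Since $s-1+\beta>0$, the averages of the laws of $X_0,\dots,X_{n-1}$ are tight. Thus $\pi$ exists.

From now on $\alpha\le1+\beta$. By the proof of statement I we are in case (I). Relations \eqref{In} and \eqref{quad} give
\[
J_n=(1+o_\P(1))I_fB^2W_n,
\]
so it remains to find the limit of $W_n$.

\emph{The case $1-\beta<\alpha\le1+\beta$.} Use \eqref{tel} with $\nu=1+\beta$ and $s$ as above. Here $V(X_n)=O_\P(1)$ and $h\sim A(1+\beta)w^2$. Since $\nu-s<2\beta$, the terms of the last sum in \eqref{tel} have conditional means at most $Cw_{k-1}^{2-\eta}$, for some $\eta\in(0,1)$. By stopping and \eqref{hol}, the expectation of this sum on $\{W_n\le2^jn\}$ is at most $Cn2^{j(1-\eta/2)}$. The argument leading to \eqref{all} shows that the sum is $o_\P(W_n)$. As $\eps$ is arbitrary,
\[
A(1+\beta)W_n=(1+o_\P(1))\sum_{k=1}^n|\zeta_k|^{1+\beta}.
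\]
The variables $(Z_k^*)^{\beta(1+\beta)}$ have a finite moment of some order greater than $\alpha/(1+\beta)$, so their sum over $k\le n$ is $o_\P(r_n^2)$. By \eqref{res} and Minkowski's inequality, we may replace $\zeta_k$ by the independent variables $\xi_k$. The classical limit theorems for sums of positive variables give
\[
\frac1{n\log n}\sum_{k=1}^n|\xi_k|^{1+\beta}\to\frac{c_++c_-}{1+\beta}\quad(\alpha=1+\beta),\qquad
\frac1{n^{(1+\beta)/\alpha}}\sum_{k=1}^n|\xi_k|^{1+\beta}\Rightarrow\sum_j|u_j|^{1+\beta}\quad(\alpha<1+\beta).
\]

\emph{The case $\alpha\le1-\beta$.} Since $\alpha<1$, the processes $S_t^n=n^{-1/\alpha}Z_{nt}$ converge in law to $S$ in the Skorokhod space on $[0,1]$. We may assume that they converge almost surely. The process $Y_t^n=n^{-1/\alpha}X_{nt}$ solves the equation with noise $S^n$ and drift $n^{1-1/\alpha}a(n^{1/\alpha}y)$. These drifts are bounded by $C\jb y^\beta$ and converge locally uniformly to $-A1_{\{\alpha=1-\beta\}}\sgn(y)|y|^\beta$.

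Hence, almost surely, the functions $Y^n-S^n$ are uniformly bounded and uniformly Lipschitz, and each of their limit points yields a solution of the equation for $Y$. That solution is unique, because the limiting drift is nonincreasing. By bounded convergence,
\[
n^{-1-2\beta/\alpha}W_n=\int_0^1\big(n^{-1/\alpha}+|Y^n_{\lfloor nt\rfloor/n}|\big)^{2\beta}\df t\to\int_0^1|Y_t|^{2\beta}\df t.
\]
The limit is positive, since $Y$ is c\`adl\`ag and has jumps in $(0,1)$.
\end{proof}

\section{Proof of Theorem \ref{t4}}

Write $r=r_n$. By \textbf{A}(ii), there is $\varrho<1$ such that $|\Phi^{\theta'}(x)|\le\varrho|x|+C$ for all $\theta'\in\Theta$. By \eqref{gr}, $|X_k|\le C+C\sum_{i\le k}\varrho^{k-i}Z_i^*$. Hence, uniformly in $k$ and $\theta'$, for all $u,\eps>0$,
\begin{equation}\label{tail}
\P^{\theta'}(w_k>u)\le Cu^{-\alpha},\qquad r^{-2}\,\E^{\theta'}\sum_{k<n}w_k^21_{\{w_k\le\eps r\}}\le C\eps^{2-\alpha}.
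\end{equation}
In particular, $W_n=O_\P(r^2)$ and $\sup_{t\le n}|X_t|=O_\P(r)$.

Let $U_k=e^{-A}U_{k-1}+\xi_k$, with $U_0=X_0$. We use the following point process limit for autoregressions with regularly varying innovations \cite{DR,DKL}. On $\R\times([-\infty,\infty]\setminus\{0\})$,
\begin{equation}\label{pp}
\sum_{k=1}^n\delta_{(\xi_k,\,U_{k-1}/r)}\Rightarrow\sum_{j,i\ge1}\delta_{(\xi_{ji},\,e^{-A(i-1)}u_j)} .
\end{equation}
The intensity of $\{u_j\}$ is the vague limit of $n\P(\xi_1/r\in\cdot)$, which equals $\mu_\alpha\int_0^1e^{-\alpha At}\df t$.

\begin{proof}[Proof of statement I]
The variables $G_j'(0)$ are independent, identically distributed, bounded, centred and nondegenerate. Also $G_j(0)=0$, $|G_j'|+|G_j''|\le C$ and $\sum u_j^2<\infty$. So the series for $\Lambda$ converges almost surely in $C^2_{\rm loc}$.

Let $X$ solve \eqref{sde} with parameter $\theta_n$, and put $\Lambda_n(v)=\ell_n(\theta_n+v/r)-\ell_n(\theta_n)$. By \textbf{R} and \textbf{A}(i), as $|x|\to\infty$ and $\theta'\to\theta$,
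\begin{equation}\label{lin}
a_{\theta'}(x)/x\to-A,\qquad\prt_xa_{\theta'}(x)\to-A,\qquad\prt_\theta a_{\theta'}(x)/x\to-B .
\end{equation}
The second relation follows from the first because $\prt_x^2a=O(1/|x|)$. Since
\[
X_k-U_k=\int_0^ke^{-A(k-t)}\big(a_{\theta_n}(X_t)+AX_t\big)\df t,
\]
we have $\max_{k\le n}|X_k-U_k|=o_\P(r)$.

Fix $v$. Split the $k$th term of $\Lambda_n(v)$ into two parts, with the weights $1-\chi(X_{k-1}/(\eps r))$ and $\chi(X_{k-1}/(\eps r))$. By Taylor's formula, \eqref{der} and \eqref{tail}, the first parts add up to a martingale of variance $O(\eps^{2-\alpha})$ plus a remainder of $L^1$-norm $O(\eps^{2-\alpha})$. The corresponding part of $\Lambda(v)$ also vanishes as $\eps\to0$.

The expected number of nonzero second parts is bounded in $n$. Consider one step from $x$, as $|x|\to\infty$ and $\theta'\to\theta$. By \eqref{lin}, $\zeta_1\to\xi_1$ for every noise path. By the equicontinuity in Theorem \ref{t1}, it follows that $q^{\theta'}(z,z+\cdot)\to f$ locally uniformly as $|z|\to\infty$. Also $\prt_\theta\Phi^{\theta'}(x)/x\to-Be^{-A}$ by \eqref{dphi}. Thus the second parts add up to
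\[
\sum_{k=1}^n\chi\Big(\frac{U_{k-1}}{\eps r}\Big)\log\frac{f(\xi_k+vBe^{-A}U_{k-1}/r)}{f(\xi_k)}+o_\P(1).
\]
The $\xi_k$ that occur in nonzero terms are tight, since $\xi_k$ is independent of the past. Applying \eqref{pp} and letting $\eps\to0$ proves convergence of the finite-dimensional laws. Tightness in $C^2_{\rm loc}$ follows from
\[
\Lambda_n(0)=0,\qquad\Lambda_n'(0)=O_\P(1),\qquad|\Lambda_n''|\le CW_n/r^2,\qquad|\Lambda_n'''|\le C(W_n/r^2)^{3/2}.
\]

Let $|v|\ge2^j$ and $\theta_n+v/r\in\Theta$. Then $H_n(v/r)$ is at least the number of $k<n$ with $|X_k|\ge\max(x_1,2^{-j}r)$. By \eqref{reach}, this number stochastically dominates a binomial variable with mean $c2^{j\alpha}$. It is less than half of that mean with probability at most $\exp(-c'2^{j\alpha})$. Summing over $j$ and applying Lemma \ref{l3}, with a large multiple of $r$, we obtain
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\P\Big(\sup_{|v|\ge K}\Lambda_n(v)>-1\Big)=0 .
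\]
So $r(\hat\theta_n-\theta_n)$ is tight. The same bound passes to $\Lambda$, which therefore attains its maximum.

To prove uniqueness, fix an integer $K$ and regard $\max_{|v|\le K}\Lambda(v)$ as a function of $u_j$. This function is Lipschitz, and $u_j$ has a conditional density given all the other variables. So the function is almost surely differentiable at $u_j$, and its derivative equals $vG_j'(vu_j)$ for every maximizer $v$. Two maximizers $v_1,v_2$ thus satisfy $(v_1-v_2)G_j'(0)=O(|u_j|)$ as $j\to\infty$. Since $u_j\to0$ and $\limsup|G_j'(0)|>0$, we get $v_1=v_2$. The continuous mapping theorem completes the proof.
\end{proof}

\begin{proof}[Proof of statement II]
Let $\delta=v/r$ with $v>0$. The Kullback--Leibler divergence of $p^{\theta+\delta}(x,\cdot)$ from $p^\theta(x,\cdot)$ is at most $C\delta^2w(x)^2$, by Taylor's formula at $\theta+\delta$ and \eqref{der}. It is also at most $C+C\log(1+\delta w(x))$, by \eqref{two} and \eqref{rho}. By \eqref{tail}, the divergence $\mathcal K_n$ between the laws of the whole sample satisfies
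\begin{equation}\label{kl}
\mathcal K_n\le C\sum_{k<n}\E^{\theta+\delta}\log(1+\delta^2w_k^2)\le Cn\delta^\alpha=Cv^\alpha .
\end{equation}

Let $(T,V)$ have the common limit law, and suppose that $T\sqrt V$ is standard normal. Then $V>0$ almost surely. So there is $c>0$ such that $\P(\sqrt V(T+v)>cv)>1/2$ for all large $v$. Consider the events $E_n=\{\sqrt{V_n}(T_n-\theta)>cv\}$. They satisfy
\[
\liminf_n\P^{\theta+\delta}(E_n)\ge1/2,\qquad\lim_n\P^\theta(E_n)=\P(N>cv)\le e^{-c^2v^2/2}.
\]
The inequality $\mathcal K_n\ge\P^{\theta+\delta}(E_n)\log(1/\P^\theta(E_n))-\log2$ gives $\liminf_n\mathcal K_n\ge c^2v^2/4-\log2$. Since $\alpha<2$, this contradicts \eqref{kl} for large $v$.
\end{proof}

\end{document}
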